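\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\mathcal X}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\query}{\mathrm{Query}}
\newcommand{\yes}{{\it Yes}}
\newcommand{\no}{{\it No}}

\begin{document}
\begin{center}
{\Large\bf Reconstructing Binary Strings from Substrings:\\[2pt]
Deterministic and Randomized Algorithms\\[4pt]
with Doubly Logarithmic Overhead}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An oracle hides a binary string $\X$ of known length $n$ and tells us, for any string we choose, whether it is a substring of $\X$. Identifying $\X$ takes at least $n$ such queries in the worst case. Skiena and Sundaram showed in 1995 that $n+\log n+O(1)$ are enough and asked whether the logarithmic term can be removed. The best deterministic bound so far is $n+\frac12\log n+O(1)$, by Richomme and Rosenfeld. With failure probability $\delta$, Iwama, Teruyama and Tsuyama obtained $n+O(\log(1/\delta))$. We reduce both additive terms exponentially. Our deterministic algorithm asks at most $n+\lceil\log\log n\rceil+16$ queries for every $n\ge3$. Our randomized algorithm is always correct and, for any given $0<\delta\le1/2$, asks at most $n+\log\log\min\{n,1/\delta\}+O(1)$ queries with probability at least $1-\delta$. For $\delta=1/2$, its expected number of queries is $n+O(1)$ on every string.
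\end{abstract}

\section{Introduction}

In sequencing by hybridization, a DNA sequence is inferred from experiments that reveal which probes occur in it. Skiena and Sundaram~\cite{SS95} modeled an interactive form of this process, known as \emph{string reconstruction from substrings}. An oracle holds a string $\X$. We present strings one at a time, each chosen in view of the earlier answers, and learn whether they occur in $\X$. The cost is the number of queries needed to determine $\X$. Throughout this paper $\X$ is binary, its length $n$ is known, and logarithms are to base~2.

Each answer carries one bit, so $n$ queries are necessary. The algorithm of~\cite{SS95} comes close to this. It finds the longest run of zeros, $0^d$, and uses it as a \emph{seed}, which it extends at one query per symbol. Noticing the right end of $\X$ wastes about $d$ queries, and the $d$ symbols of the seed make up for them. What remains unpaid is the binary search for $d$. The total is $n+\log n+O(1)$, and removing the logarithmic term was left as an open question.

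There have been two advances on this question. Iwama, Teruyama and Tsuyama~\cite{ITT18} gave a deterministic algorithm with average cost $n+O(1)$ on a uniformly random string. As their main theorem, they gave a randomized algorithm that, for constant $\delta$, exceeds $n+2^{13}\ln(3/\delta)+1$ queries with probability at most $\delta$. They proposed its derandomization as future work. Richomme and Rosenfeld~\cite{RR23} later lowered the deterministic worst-case bound to $n+\lceil\frac12\log n\rceil+5$. To our knowledge, no deterministic $n+o(\log n)$ bound was known.

{\bf Our Contribution.} We show that a logarithmic term is not needed. For $n\ge3$ we prove the following.
\begin{itemize}
\item A deterministic algorithm reconstructs $\X$ with at most $n+\lceil\log\log n\rceil+16$ queries (Theorem~\ref{thm:det}).
\item For every $0<\delta\le1/2$, an always correct randomized algorithm asks at most $n+\log\log\min\{n,1/\delta\}+O(1)$ queries with probability at least $1-\delta$ (Theorem~\ref{thm:main}). The constant is absolute, and $\delta$ may depend on $n$. For $\delta=1/2$ the expected cost is $n+O(1)$ on every $\X$.
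\end{itemize}
We do not settle whether $n+O(1)$ queries suffice deterministically.

Both algorithms shrink the range in which the search for $d$ has to be paid for. For the first, we show that a run of $C\log n$ zeros, with $C$ a large constant, lets us finish with no overhead and without learning $d$. We explore the tree of strings that can follow long runs of zeros. A node that fails to branch reveals, with at most one exception per level, a place where many symbols can be read for two queries. The tree cannot grow geometrically for more than $O(\log n)$ levels. When its growth slows, these places pay for the whole exploration.

For the second algorithm, we show that if $d$ lies $c$ below $\log n$, with $c$ large, then $\Omega(c)$ queries can be saved except with probability $2^{-\Omega(c)}$. The reason is that either $\X$ is easy to predict, or a long substring that we have not yet read is easy to guess.

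{\bf Related Work.} We use several ideas from~\cite{ITT18}: detecting the end with an arbitrary nonsubstring, reading two symbols at a time after a forced symbol, drawing a random nonsubstring when $d$ is large, and sampling for a ``second seed'' that is then joined to the first. The tree exploration of Section~\ref{sec:det}, the way its findings are turned into savings, and the dichotomy of Lemmas~\ref{lem:miss} and~\ref{lem:break} are the new ingredients. Our proofs do not depend on the analysis in~\cite{ITT18}. Prediction from the longest repeated suffix goes back at least to Ehrenfeucht and Mycielski~\cite{EM92}, and our candidates for a second seed are a variant of minimal forbidden words~\cite{CMR98}. Other work on substring queries concerns parallel rounds~\cite{MS95}, periodic strings~\cite{AAGM20} and compressible strings~\cite{FPV21}.

{\bf Notations.} We write $S[i]$ for the $i$-th symbol of $S$, $S[i..j]$ for $S[i]\cdots S[j]$, $\epsilon$ for the empty string, and $\overline s$ for the complement of a symbol $s$. If the last $o$ symbols of $A$ are the first $o$ symbols of $S$, then $A\oplus_oS$ is $A$ followed by the rest of $S$. A \emph{sub} is a substring of $\X$, and any other string is a \emph{nonsub}. $\query(S)$ returns \yes\ exactly when $S$ is a sub. We put $L=\lceil\log n\rceil$ and let $d$ be the largest integer such that $0^d$ is a sub.

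A sub $S$ is \emph{right-closed} if $S0$ and $S1$ are nonsubs. It then occurs exactly once, as a suffix of $\X$, and every sub ending with it is right-closed too. \emph{Left-closed} is defined symmetrically. Reversing all queries gives an oracle for the reversal of $\X$, so every definition and procedure has a \emph{mirror} version.

\section{Basic Algorithm}

A right-closed $S$ can be \emph{completed} to $\X$ with $n-|S|$ queries: while $|S|<n$, replace $S$ by $1S$ if that is a sub and by $0S$ otherwise. So the main task is to reach a right-closed string. This is done by {\sc Walk} (Algorithm~\ref{alg:walk}), the extension procedure of~\cite{SS95,ITT18} with one addition.

A \emph{shortcut} is a pair $(V,B)$ of nonempty strings, with $|B|\ge3$, such that $VB$ is a sub and $V\,\overline{B[1]}$ is a nonsub. We call $V$ its \emph{head}, $B$ its \emph{tail} and $VB$ its \emph{body}. The symbol after a head is forced. The query saved on it is spent on testing whether the whole tail follows, so an unsuccessful test causes no loss.

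{\sc Walk} keeps a confirmed sub $I$ and a string $P$ of pending symbols, which were inferred from negative answers. To \emph{confirm} $Y$ means to set $I\leftarrow Y$ and $P\leftarrow\epsilon$. To \emph{close} means to append the symbols of $P$ to $I$ one by one, with a query each, as long as the result is a sub. An iteration of the loop is a \emph{round}, and it is a \emph{head round} if $J$ ends with a head. If several heads match, any one is taken.

\begin{algorithm}[t]
\caption{Procedure {\sc Walk}$(I_0,T,\F)$}\label{alg:walk}
\DontPrintSemicolon
\KwIn{A sub $I_0$, a nonsub $T$ and a set $\F$ of shortcuts}
confirm $I_0$\;
\While{$P\ne T$}{
 $J\leftarrow IP$\;
 \eIf{$J$ ends with the head of some $(V,B)\in\F$}{
  \uIf{$\query(J\,B[1]\,B[2])$}{
   \lIf{$\query(JB)$}{confirm $JB$ \ (a \emph{jump})}
   \lElse{confirm $J\,B[1]\,B[2]$}
  }
  \lElseIf{$\query(J\,B[1]\,\overline{B[2]})$}{confirm $J\,B[1]\,\overline{B[2]}$}
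  \lElse{$P\leftarrow P\,B[1]$ and leave the loop}
 }{
  $t\leftarrow T[|P|+1]$\;
  \lIf{$\query(J\,\overline t)$}{confirm $J\,\overline t$}
  \lElse{$P\leftarrow Pt$}
 }
}
close and \Return $I$\;
\end{algorithm}

The \emph{profit} of a jump with tail $B$ is $|B|-2$.

\begin{lemma}\label{lem:walk}
{\sc Walk} returns a right-closed string $S$ with prefix $I_0$. Moreover:
\begin{enumerate}
\item[(a)] At the start of a round, the number of queries made is $|J|-|I_0|$ minus the profit so far.
\item[(b)] The total cost is at most $|S|-|I_0|+|T|+2$ minus the total profit. If $\F=\emptyset$, it is at most $|S|-|I_0|+|T|+1$.
\item[(c)] Let $Y$ be a prefix of $S$ with $|I_0|\le|Y|<|S|$. Some round starts with $J=Y$, unless a head round starts with a proper prefix of $Y$ and extends it beyond $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Within any $|T|$ rounds, $I$ grows or the loop ends, so the procedure terminates. Consider $I$ and $P$ when the loop ends. For each proper prefix $P'$ of $P$, the string $IP'\,\overline{P[|P'|+1]}$ is a nonsub, by a negative answer or by the definition of a shortcut. So if closing stops at a proper prefix of $P$, the result is right-closed. If all of $IP$ is a sub, then $P\ne T$, and the last two queries of the loop showed that $IP$ is right-closed.

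A jump adds $|B|$ symbols to $J$ for two queries. Every other round before the last adds as many symbols as it asks queries. This gives (a). After the last confirmation, the loop asks at most $|T|+1$ queries, and exactly $|T|$ if $\F=\emptyset$. Closing asks at most one query more than the number of symbols it adds. This gives (b).

For (c), note that $S$ and all values of $J$ are prefixes of the final $IP$, and that the last round starts with $|J|=|IP|-1\ge|S|-1$. Only head rounds add more than one symbol.
\end{proof}

Let {\sc Basic}$(S,T)$ be {\sc Walk}$(S,T,\emptyset)$ followed by completion. As in~\cite[Theorem~1]{ITT18}, its cost is at most
\begin{equation}\label{eq:basic}
n-|S|+|T|+1 .
\end{equation}
In particular, once $d$ is known, {\sc Basic}$(0^d,0^{d+1})$ finishes within $n+2$ queries.

\section{Deterministic Algorithm}\label{sec:det}

A single walk profits only from shortcuts to the right of its starting point. We first show how to profit from all of them. A set of shortcuts is \emph{$w$-separated} if its heads are distinct, its tails all have length $w$, and any two different occurrences $\X[a..e]$ and $\X[a'..e']$ of heads with $a\le a'$ satisfy $e'\ge e+w$. The two occurrences may be of the same head.

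\begin{lemma}\label{lem:harvest}
Given a $w$-separated set $\F$ of $m\ge1$ shortcuts, we can reconstruct $\X$ deterministically with at most $n-(w-3)m$ queries.
\end{lemma}
\begin{proof}
Take a shortcut $(V,B)$ with a shortest head and put $T=V\,\overline{B[1]}$. Then $T$ is a nonsub, and $|T|\le|U|-w+1$ for every body $U$.

Let $U$ be a body and let $S$ be the output of {\sc Walk}$(U,T,\F)$. We claim that the walk makes a jump at every occurrence of a body in $S$ other than the initial one. Let $Y$ be the prefix of $S$ that ends with the head of this occurrence. By separation, $|Y|\ge|U|$, and no other occurrence of a head ends less than $w$ positions away from the end of $Y$. A round adds at most $w$ symbols, so by Lemma~\ref{lem:walk}(c) some round starts with $J=Y$. It uses this shortcut and receives two positive answers, which proves the claim.

We now build right-closed strings $S_1,S_2,\ldots$, where $S_k$ begins with a body $U_k$. Let $U_1$ be any body and let $S_1$ be the output of {\sc Walk}$(U_1,T,\F)$. As long as some body does not occur in $S_{k-1}$, choose one as $U_k$ and start {\sc Walk}$(U_k,T,\F)$. After each jump with body $U_{k-1}$, ask whether
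\[
I\oplus_{|U_{k-1}|}S_{k-1}
\]
is a sub. At the first \yes, interrupt the walk and let $S_k$ be this string. It ends with $S_{k-1}$, so it is right-closed.

Such a \yes\ does come. Without interruption, the walk would return a suffix of $\X$ that contains $U_k$ and is therefore longer than $S_{k-1}$. By the claim, it would jump at the copy of $U_{k-1}$ with which $S_{k-1}$ begins, and the test succeeds there. When all bodies occur in $S_r$, we complete $S_r$.

Every body other than $U_r$ is used in some jump. For $U_k$ with $k<r$, this is the last jump of walk $k+1$. For any other body, let $S_k$ be the first string containing it. If $k=1$, the claim applies directly. If $k>1$, its occurrence starts before the suffix $S_{k-1}$ does. By separation, it ends no later than the head of the copy of $U_{k-1}$ there. So the jump given by the claim precedes the interruption.

Let walk $k$ make $f_k$ jumps, so that $\sum f_k\ge m-1$. By Lemma~\ref{lem:walk}(b), the first walk costs at most $|S_1|-|U_1|+|T|+2-(w-3)f_1$. By Lemma~\ref{lem:walk}(a), walk $k>1$ together with its tests costs at most
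\[
|I|-|U_k|-(w-2)f_k+f_k=|S_k|-|S_{k-1}|+|U_{k-1}|-|U_k|-(w-3)f_k .
\]
Adding these and the $n-|S_r|$ queries of the completion gives at most
\[
n-|U_r|+|T|+2-(w-3)(m-1)\le n-(w-3)m.\qedhere
\]
\end{proof}

Next we find shortcuts that are worth more than the search for them. Put
\[
j_t=4096\,(2L+1-t),\qquad D=j_0+8192 .
\]

\begin{lemma}\label{lem:long}
Let $n\ge3$. If $0^D$ is known to be a sub, we can reconstruct $\X$ deterministically with at most $n$ further queries.
\end{lemma}
\begin{proof}
Ask $\query(0^{j_0}1)$. If the answer is \no, then {\sc Basic}$(0^D,0^{j_0}1)$ is cheap enough by~\eqref{eq:basic}. Otherwise we grow a binary tree level by level. A node of level $t$ is a string $y$ of length $t$ for which $0^{j_t}1y$ is known to be a sub. The root is $\epsilon$. A node $y$ of level $t$ is processed in three steps, where $j=j_t$ and $j'=j_{t+1}$.
\begin{enumerate}
\item Start with $B=\epsilon$ and repeat 64 times: append 1 to $B$ if $0^j1yB1$ is a sub, and append 0 otherwise. Then ask $\query(0^j1yB)$. If the answer is \no, call $y$ \emph{stuck} and stop processing it.
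\item Ask $\query(10^i1yB)$ for $i=j'+1,\ldots,j'+64$. If the answer is \no\ for some $i$, fix one such $i$, call $y$ a \emph{left node} and stop processing it. Since $i+4032\le j$, we have a mirror shortcut with head $0^i1yB$ and tail $0^{4032}$.
\item Ask $\query(0^{j'}1y\,\overline{B[1]})$. If the answer is \no, call $y$ a \emph{right node}. It gives the 64 shortcuts $(10^i1y,B)$ with $j'<i\le j'+64$. If the answer is \yes, then $0^{j'}1y0$ and $0^{j'}1y1$ are both subs, and $y$ \emph{splits} into the nodes $y0$ and $y1$ of level $t+1$.
\end{enumerate}
A node costs at most $65+64+1=130$ queries.

Let $m_t$ be the number of nodes of level $t$. We stop after processing the first level $t$ with $m_{t+1}<\frac32m_t$. The nodes of a level give distinct subs of equal length, so every processed level satisfies $(3/2)^t\le m_t\le n$. Hence $t<2L$ and $j_{t+1}\ge4096$. In particular, the steps above are well defined and the exploration ends. From now on, $t$ is the last processed level and $m=m_t$. At most $3m$ nodes were processed, so we have asked at most $390m+1$ queries. More than $m/4$ nodes of level $t$ did not split.

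Suppose that $m<20$. A node that did not split gave a nonsub $T$ with $|T|\le j_t+t+65\le j_0+65$. With {\sc Basic}$(0^D,T)$, the total is at most $7411+n-8192+66<n$.

Now let $m\ge20$. At most one node of level $t$ is stuck. Indeed, if $y$ is stuck, then $0^j1yB'$ is right-closed for a proper prefix $B'$ of $B$, so the 1 before $y$ is at position $n-t-|B'|$ of $\X$. For two stuck nodes these positions are less than 64 apart. Each is preceded by $j\ge64$ zeros, so the positions coincide, and so do the nodes. Thus level $t$ has at least $m/4-1\ge m/5$ left or right nodes, and at least $m/10$ of one kind.

\emph{The shortcuts of the right nodes of level $t$ are $64$-separated.} Their heads are distinct. Take two different occurrences of heads $10^i1y$ and $10^{i'}1y'$, starting at $a\le a'$. The starting position determines the head, so $a<a'$. Since $\X[a']=1$, we have $a'\ge a+i+1$. The second occurrence therefore ends $(a'+i')-(a+i)>i'\ge4096$ positions after the first.

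\emph{The mirror shortcuts of the left nodes of level $t$ are $4032$-separated in the mirror sense.} Each head has the form $0^i1yB$ with $|yB|=t+64$. The heads are distinct, and the end of an occurrence determines $y$ and hence the head. So two different occurrences have the 1 before $y$ at different positions $p'<p$. The occurrence belonging to $p$ consists of zeros from its start up to $p-1$, so it starts after $p'$. The other one starts at least 4096 positions before $p'$, as required.

Apply Lemma~\ref{lem:harvest}, or its mirror, to the more numerous kind. A right node saves $64\cdot61=3904$ queries and a left node saves $4029$. The total is at most $390m+1+n-3904m/10\le n$.
\end{proof}

\begin{theorem}\label{thm:det}
A binary string of known length $n\ge3$ can be reconstructed deterministically with at most $n+\lceil\log\log n\rceil+16$ substring queries.
\end{theorem}
\begin{proof}
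Find $\min\{d,D\}$ by binary search. Since $L\ge2$, we have $D+1\le2^{14}L$, so this takes at most $14+\lceil\log L\rceil=14+\lceil\log\log n\rceil$ queries. If $d<D$, finish with {\sc Basic}$(0^d,0^{d+1})$ in $n+2$ queries. Otherwise use Lemma~\ref{lem:long}.
\end{proof}

\section{Randomized Algorithm}\label{sec:rand}

With randomness, a large $d$ is easy, because a random string somewhat longer than $\log n$ is probably a nonsub. The difficult case is a small $d$. Until Theorem~\ref{thm:main} we assume that $d\ge1$ is known and that
\[
c:=L-d\ge c_0 ,
\]
where $c_0$ is a sufficiently large absolute constant. Since $n>2^{c-1}$, this also makes $n$ large. We describe a procedure {\sc ShortRun} that is likely to save $\Omega(c)$ queries. Its parameters, which are not optimized, are
\[
w=2^{14},\qquad \alpha=2^{-25},\qquad \mu=\lfloor c/2^{45}\rfloor,\qquad q=2^{13}\mu,\qquad \ell=L-\lfloor c/2\rfloor .
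\]
Thus $w\le q\le c/2^{32}$ and $\ell\ge d+c/2$. While extending $0^d$, the procedure occasionally tries two ways of making a profit.

The first is a \emph{bet} on the next $w$ symbols. For a string $J$, let $M(J)$ be its longest suffix that also has an earlier occurrence in $J$, with $M(\epsilon)=\epsilon$. The \emph{guess} for $J$ is the symbol $s$ for which $M(J)s$ occurs more often in $J$, or 0 in case of a tie. Let $G(J)$ be the $w$ symbols obtained by repeatedly appending the guess for the current string, starting from $J$. A bet is the query $\query(J\,G(J))$.

The second is a search for a \emph{second seed}, a long sub that we have not yet read. A string $U$ is \emph{usable for $J$} if it meets three conditions:
\begin{enumerate}
\item[(U1)] $|U|\ge\ell$, $U$ does not occur in $J$, and $U=aVb$ for symbols $a,b$ and a string $V$ such that $V0$ and $V1$ both occur in $J$.
\item[(U2)] No prefix of $U$ longer than $|U|-q$ is a suffix of $J$.
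\item[(U3)] No occurrence of $0^d$ in $U$ starts at one of its first $q$ positions.
\end{enumerate}
These are checked without queries. (U1) keeps the number of candidates linear, and the other two conditions limit the overlap of $U$ with the ends of $J$.

\begin{algorithm}[t]
\caption{Procedure {\sc Scout}$(I_0,N)$}\label{alg:scout}
\DontPrintSemicolon
confirm $I_0$; $\kappa\leftarrow0$\;
\While{$\kappa<q/4$ and $|I|<N$}{
 $J\leftarrow IP$\;
 \ForEach{$U$ usable for $J$ and not considered in an earlier round}{
  \lIf{{\sc Coin} and $\query(U)$ and $\query(J)$}{\Return the pair $(J,U)$}
 }
 \uIf{{\sc Coin} and $\query(J\,G(J))$}{
  confirm $J\,G(J)$; $\kappa\leftarrow\kappa+w$ \ (a \emph{won bet})\;
 }
 \uElseIf{$J$ ends with $0^d$}{
  draw a uniformly random symbol $s$ \ (a \emph{forced round})\;
  \lIf{$\query(J1s)$}{confirm $J1s$}
  \lElseIf{$\query(J1\overline s)$}{confirm $J1\overline s$}
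  \lElse{$P\leftarrow P1$, close, and \Return $I$ marked as right-closed}
  $\kappa\leftarrow\kappa+1$\;
 }
 \lElseIf{$\query(J1)$}{confirm $J1$}
 \lElse{$P\leftarrow P0$}
}
\Return $I$ unmarked\;
\end{algorithm}

Both attempts are made by {\sc Scout} (Algorithm~\ref{alg:scout}). Its conditions are evaluated from left to right, up to the first false one. {\sc Coin} tosses an independent coin with heads probability $\mu/N$ and is true on heads. There are two exceptions: when $|J|\ge N$ it is false without a toss, and all heads after the first $10\mu$ of a call are ignored.

{\sc ShortRun} first calls {\sc Scout}$(0^d,N_1)$ with $N_1=\lfloor\alpha n/4\rfloor$. Suppose that this returns a marked string $S$. We always have $|P|\le d$ at the start of a round, so $|S|\le N_1+d$, and $S$ is right-closed as in Lemma~\ref{lem:walk}. We then pass to the reversal of $\X$, for which the reversal $S^R$ is left-closed, and call {\sc Scout}$(S^R,N_2)$ with $N_2=\lfloor n/2\rfloor$. This second call cannot return a marked string: that string would be closed on both sides, yet have length at most $N_2+d<n$. Both calls satisfy
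\begin{equation}\label{eq:sizes}
N\ge\alpha n/8\qquad\text{and}\qquad |I_0|\le\alpha N .
\end{equation}
If the first call returns an unmarked $I$, we finish with {\sc Basic}$(I,0^{d+1})$. If the second call does, we complete $I$, which is left-closed. If either call returns a pair $(J,U)$, we finish as in Lemma~\ref{lem:seed} below.

\section{Analysis of the Algorithm}

We first show that a second seed saves many queries. We then show that one of the two kinds of attempt has many chances to succeed, and finally we add up the costs.

\begin{lemma}\label{lem:join}
Suppose that we know a left-closed string $A$, a sub $U$ and an integer $k$ with $d\le k<|U|$, such that every occurrence of $U$ starts after position $|A|-k$. Then $n-|A|-|U|+k+2$ further queries suffice.
\end{lemma}
\begin{proof}
Run {\sc Walk}$(U,0^{d+1},\emptyset)$. If a round is about to start with $|J|\ge n-|A|$, interrupt the walk and ask $\query(J)$, and close if the answer is \no.

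If there is no interruption, or the answer is \no, we obtain a right-closed $S$ with $|S|\le n-|A|$ for at most $|S|-|U|+d+2$ queries. Extending $S$ to the left up to length $n-|A|$ gives the part of $\X$ after $A$. The total is at most $n-|A|-|U|+d+2$.

If the answer is \yes, we have spent $|J|-|U|+1$ queries, and $J$ occurs at position $|A|-o+1$ for some $0\le o\le k$. For $o=k,k-1,\ldots,0$, ask $\query(A\oplus_oJ)$ whenever this string is defined, and stop at the first \yes. This takes at most $k-o+1$ queries and gives a left-closed string of length $|A|+|J|-o$. After completing it, the total is at most $n-|A|-|U|+k+2$.
\end{proof}

\begin{lemma}\label{lem:seed}
Let $J$ and $U$ be known subs, with $U$ usable for $J$.
\begin{enumerate}
\item[(a)] If $J$ is known to be left-closed, then $n-|J|-q+2$ further queries suffice.
\item[(b)] If $J$ begins with $0^d$ and has at most $r$ occurrences of $0^d$, then $n-|J|+d-q+r+6$ further queries suffice.
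\end{enumerate}
\end{lemma}
\begin{proof}
By (U1) and (U2), part (a) is Lemma~\ref{lem:join} with $A=J$ and $k=|U|-q$.

For (b), note that $|J|\ge|U|$, since $J$ has two distinct substrings of length $|U|-1$. First ask $\query(U\oplus_oJ)$ for every $o\ge d$ for which it is defined. Each such $o$ gives an occurrence of $0^d$ in $U$, so $o\le|U|-q$ by (U3). All but at most one of these occurrences lie in the middle part $V$ of $U$, which occurs in $J$. Hence this step takes at most $r+1$ queries. We show that the rest takes at most $n-|J|+d-q+5$.

If one answer is \yes, we have a sub of length at least $|J|+q$, and {\sc Basic} with $T=0^{d+1}$ is cheap enough. Otherwise write $J=0^dZ$. Then $Z[1]=1$ and $(0^d,Z)$ is a shortcut. Run {\sc Walk}$(U,0^{d+1},\{(0^d,Z)\})$. If it makes a jump, interrupt it there and call {\sc Basic}$(I,0^{d+1})$. Since $|U|\ge d+q$, the cost is at most
\[
\bigl(|I|-|U|-|Z|+2\bigr)+\bigl(n-|I|+d+2\bigr)\le n-|J|+d-q+4 .
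\]

If there is no jump, the walk returns a right-closed $S$ with prefix $U$, at cost at most $|S|-|U|+d+3$. The string $J$ does not occur in $S$. An occurrence whose initial $0^d$ lies inside the prefix $U$ would have been found in the first step. Any other occurrence would have caused a jump by Lemma~\ref{lem:walk}(c), because a head round without a jump skips only a prefix ending in 1. So every occurrence of $J$ in $\X$ starts before $S$ does. It does not contain $U$, so by (U2) it overlaps $S$ in at most $k=|U|-q$ symbols. The mirror of Lemma~\ref{lem:join}, applied to $S$ and $J$, finishes with $n-|S|-|J|+|U|-q+2$ queries. The sum is $n-|J|+d-q+5$.
\end{proof}

The next two lemmas concern an arbitrary binary string $Y$ of length $N$. We use the following fact for integers $K\ge1$:
\begin{equation}\label{eq:trie}
\text{at most $N/K$ strings $V$ have both $V0$ and $V1$ occurring at least $K$ times in $Y$.}
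\end{equation}
Indeed, these $V$ are the branching nodes in the prefix tree of all strings with at least $K$ occurrences. Occurrences of different leaves start at different positions, so the tree has at most $N/K$ leaves.

Put $M_h=M(Y[1..h])$. A position $h\ge1$ is a \emph{miss} if $Y[h]$ is not the guess for $Y[1..h-1]$. It is a \emph{break} if $M_{h-1}Y[h]$ does not occur in $Y[1..h-1]$. The string $M_h$ is always a suffix of $M_{h-1}Y[h]$, and it is a proper suffix exactly when $h$ is a break. Let $W_h$ be the suffix of $Y[1..h]$ of length $|M_h|+1$. Its first occurrence ends at $h$, so the strings $W_h$ are distinct. Its starting position $h-|M_h|$ never decreases with $h$, and it increases at each break. Hence the strings $W_h$ of different breaks start at different positions.

\begin{lemma}\label{lem:miss}
If $Y$ has more than $N/(4w)$ misses, then it has at least $8\alpha N$ breaks.
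\end{lemma}
\begin{proof}
We use a halving argument. Let $z$ be the number of breaks and put $K=16w=2^{18}$. Let $u_h$ be the total number of occurrences of $M_h0$ and $M_h1$ in $Y[1..h]$. If $h$ is not a break, then $u_h$ is the number of occurrences of $M_{h-1}Y[h]$ in $Y[1..h-1]$. In that case $1\le u_h\le u_{h-1}$, and $u_h\le u_{h-1}/2$ if $h$ is a miss.

Consider the misses $h$ that are not breaks. Position 1 is a break, and each break is followed by at most 18 such misses with $u_h<K$ before the next break. If $u_h\ge K$, then both $M_{h-1}0$ and $M_{h-1}1$ occur at least $K$ times. A given string equals $M_i$ for at most two indices $i\ge1$, because the $W_i$ are distinct. So by~\eqref{eq:trie} there are at most $2N/K=N/(8w)$ misses of this kind.

In all there are at most $N/(8w)+19z$ misses. Thus $z>N/(19\cdot2^{17})>8\alpha N$.
\end{proof}

\begin{lemma}\label{lem:break}
Let $N\ge\alpha n/8$ and $0\le N_0\le\alpha N$. Suppose that $Y$ has at least $8\alpha N$ breaks and that at most $q$ occurrences of $0^d$ in $Y$ end after position $N_0$. Then there are at least $4\alpha N$ positions $h\ge N_0+2q$ such that $W_h$ is usable for $Y[1..h']$ whenever $h-2q\le h'\le h-q$.
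\end{lemma}
\begin{proof}
Call a string \emph{periodic} if it has a period of at most $2q$. The \emph{core} of $W_h$ is $W_h$ without its first symbol and its last $q$ symbols. We discard breaks in four successive steps, losing at most $\alpha N$ in each.

(i) Discard $h$ if $W_h$ starts at a position at most $N_0$. The starts are distinct, so at most $\alpha N$ breaks are lost.

(ii) Discard $h$ if $|W_h|<\ell$. This loses fewer than $2^\ell\le2n\cdot2^{-\lfloor c/2\rfloor}\le\alpha N$ breaks.

(iii) Discard $h$ if $W_h$ violates (U3). Each of the at most $q$ relevant occurrences of $0^d$ accounts for at most $q$ starts, and $q^2\le\alpha N$.

(iv) Discard $h$ if the core of $W_h$ is periodic. The core has length at least $\ell-q-1\ge c/4+4q$. Call an interval of positions a \emph{block} if it has at least this length $c/4+4q$ and is inclusion-maximal among the intervals on which $Y$ is periodic. By the theorem of Fine and Wilf~\cite{FW65}, a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. So two blocks share fewer than $4q$ positions, since otherwise their union would be periodic. Hence there are at most $4N/c$ blocks.

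Let the core of $W_h$ lie in a block $[s,e]$ with period $p\le2q$. Then $W_h$ lies in $[s-1,e+q]$. It does not lie in $[s+p,e]$, since it would then also occur $p$ positions earlier. So it starts in $[s-1,s+p-1]$ or ends in $[e+1,e+q]$. This allows at most $3q+1\le4q$ breaks per block, and at most $16qN/c\le\alpha N$ in total.

Let $h$ be one of the remaining breaks, of which there are at least $4\alpha N$, and write $U=W_h=aVb$. By (i)--(iii), we have $h\ge N_0+2q$ and $|U|\ge\ell$, and (U3) holds. Let $J=Y[1..h']$ with $h-2q\le h'\le h-q$. Then $U$ does not occur in $J$.

Since $h$ is a break, $aV$ is a suffix of $M_{h-1}$, so it has an occurrence ending at $h-1-\sigma$ for some $\sigma\ge1$. We have $\sigma>2q$, as otherwise $aV$, and with it the core, would be periodic. That occurrence is followed by $\overline b$, because the first occurrence of $U$ ends at $h$. Thus $V\overline b$ occurs in $J$. In the same way, an earlier occurrence of $Vb=M_h$ ends before $h-2q$. This proves (U1).

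Finally, suppose that the prefix of $U$ of length $|U|-r$ is a suffix of $J$ for some $0\le r<q$. The prefix of length $|U|-(h-h')$ is also a suffix of $J$. So the former prefix has period $h-h'-r$, which lies in $[1,2q]$. It contains the core, contrary to (iv). This proves (U2).
\end{proof}

We return to {\sc Scout}. A won bet adds $w$ symbols and raises $\kappa$ by $w$. A completed forced round adds two symbols, the first of which is 1, and raises $\kappa$ by one. Every other completed round adds one symbol to a string that does not end with $0^d$. So after any number of completed rounds:
\begin{equation}\label{eq:kappa}
\begin{minipage}{0.85\textwidth}
at most $\kappa$ lengths have been skipped, and at most $\kappa+1$ occurrences of $0^d$ in $IP$ end at or after position $|I_0|$.
\end{minipage}
\end{equation}
We say that a call \emph{gives up} if it returns an unmarked string while $\kappa<q/4$.

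\begin{lemma}\label{lem:giveup}
A call of {\sc Scout} satisfying~\eqref{eq:sizes} gives up with probability at most $e^{-5\mu/3}+e^{-\mu/8}+e^{-4\alpha\mu}$.
\end{lemma}
\begin{proof}
Coins are tossed only while $|J|<N$, and each value of $J$ extends the previous one. So there are at most $N$ tosses for bets. By (U1) and~\eqref{eq:trie} with $K=1$, there are at most $4N$ tosses for seeds. By the Chernoff bound, more than $10\mu$ heads appear with probability at most $e^{-5\mu/3}$.

Call a toss \emph{favorable} if all the queries that follow it in its condition would be answered \yes. This is determined before the toss is made. Hence, for any fixed $k$, the first $k$ favorable tosses of either kind are independent coins, if we pad them with dummy tosses when necessary.

Suppose that the call gives up and that no heads were ignored. Put $Y=I[1..N]$. Every value of $J$ shorter than $N$ is a prefix of $Y$ and thus a sub.

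(Case 1: $Y$ has at most $N/(4w)$ misses.) At most $N/4$ lengths $h$ have a miss in $[h+1,h+w]$. A round that starts at any other length $h\le N-w$ has a favorable toss for its bet. By~\eqref{eq:kappa}, there are at least $N-w-\alpha N-q/4-N/4\ge N/2$ such rounds. Yet fewer than $q/(4w)=\mu/8$ bets were won. So the first $\lceil N/2\rceil$ favorable tosses for bets gave fewer than $\mu/8$ heads, against a mean of at least $\mu/2$. By the Chernoff bound, this has probability at most $e^{-\mu/8}$.

(Case 2: $Y$ has more than $N/(4w)$ misses.) By Lemma~\ref{lem:miss} and~\eqref{eq:kappa}, Lemma~\ref{lem:break} applies with $N_0=|I_0|$. A round adds at most $w\le q$ symbols. So for each position $h$ given by that lemma, some round starts at a length in $[h-2q,h-q]$. The sub $W_h$ receives a favorable toss in that round or in an earlier one. The $W_h$ are distinct, so there were at least $4\alpha N$ favorable tosses for seeds, and all were tails. This has probability at most $(1-\mu/N)^{4\alpha N}\le e^{-4\alpha\mu}$.
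\end{proof}

\begin{lemma}\label{lem:short}
There are absolute constants $c_0$ and $\eta>0$ with the following property. If $d\ge1$ is known and $c=L-d\ge c_0$, then {\sc ShortRun} always returns $\X$ within $n+c$ queries. With probability at least $1-2^{-\eta c}$, it asks at most $n-\eta c$.
\end{lemma}
\begin{proof}
Consider a call of {\sc Scout} with $f$ won bets and $a$ completed forced rounds, so that $\kappa=wf+a$. Let $g$ of these forced rounds receive \yes\ to their query $\query(J1s)$. Define the profit of the call as $\pi=wf+g$. At most $20\mu$ queries are triggered by coins. Apart from these, the completed rounds cost the number of symbols they add, minus $\pi$. So the call costs at most
\[
\begin{array}{ll}
|I|-|I_0|+20\mu-\pi&\text{if it returns an unmarked $I$,}\\[2pt]
|J|-|I_0|+20\mu&\text{if it returns a pair $(J,U)$,}\\[2pt]
|S|-|I_0|+20\mu+d+3&\text{if it returns a marked $S$.}
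\end{array}
\]
We add the cost of finishing. For an unmarked string, this is given by~\eqref{eq:basic} in the first call and is $n-|I|$ in the second. For a pair, we use Lemma~\ref{lem:seed}(b) in the first call, with $r=q/4$ by~\eqref{eq:kappa}, and Lemma~\ref{lem:seed}(a) in the second. The total cost of {\sc ShortRun} is then bounded as follows, where $\pi$ is the profit of the last call.
\[
\begin{array}{l|ll}
\text{last call}&\text{unmarked string}&\text{pair}\\\hline
\text{first}&n+20\mu+2-\pi&n+20\mu+6-3q/4\\
\text{second}&n+40\mu+3-\pi&n+40\mu+5-q
\end{array}
\]
All entries are at most $n+c$, and those for a pair are at most $n-\mu$.

A forced round is completed exactly when $J10$ or $J11$ is a sub. This is determined before $s$ is drawn, and $\query(J1s)$ then returns \yes\ with probability at least $1/2$. By the Chernoff bound, $g\ge a/4-q/64$ holds throughout a call, except with probability at most $\sum_{a\ge q/16}e^{-a/16}=2^{-\Omega(\mu)}$. Suppose that it holds, and that the last call returns an unmarked string without giving up. Then
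\[
\pi\ge\kappa/4-q/64\ge3q/64=384\mu,
\]
and the total is again at most $n-\mu$. By Lemma~\ref{lem:giveup} and a union bound over the two calls, the total exceeds $n-\mu$ with probability $2^{-\Omega(\mu)}$. Since $\mu=\Theta(c)$, the lemma follows.
\end{proof}

We can now combine the two algorithms.

\begin{theorem}\label{thm:main}
There is an absolute constant $C^*$ such that the following holds for all $n\ge3$ and $0<\delta\le1/2$. Some randomized algorithm always reconstructs a binary string $\X$ of known length $n$, and for every $\X$ it asks at most
\[
n+\log\log\min\{n,1/\delta\}+C^*
\]
substring queries with probability at least $1-\delta$. For $\delta=1/2$, its expected number of queries is at most $n+C^*$ for every $\X$.
\end{theorem}
\begin{proof}
Put $k=\lceil\log(1/\delta)\rceil$ and $R=Ck$, where $C\ge\max\{c_0,1/\eta\}$ is a fixed positive integer. If $R\ge L$, then $\log\log n\le\log\log(1/\delta)+O(1)$, and we use Theorem~\ref{thm:det}. Otherwise $1/\delta\le n$, and the two queries $0^{L+k}$ and $0^{L-R}$ tell us which of three cases holds.

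(Case 1: $d\ge L+k$.) Ask uniformly random strings of length $L+k$ until a nonsub $T$ is found, and call {\sc Basic}$(0^{L+k},T)$. Each trial fails with probability at most $n/2^{L+k}\le\delta$. So the cost is at most $n+4$ with probability at least $1-\delta$, and it is $n+O(1)$ in expectation.

(Case 2: $L-R\le d<L+k$.) Find $d$ by binary search and call {\sc Basic}$(0^d,0^{d+1})$. The cost is always at most $n+4+\lceil\log(R+k)\rceil=n+\log\log(1/\delta)+O(1)$.

(Case 3: $d<L-R$.) Find $c=L-d$ with $O(\log c)$ queries, by doubling a trial value of $c$ and then using binary search. If $d=0$, output $1^n$. Otherwise call {\sc ShortRun}. By Lemma~\ref{lem:short}, the cost is at most $n-\eta c+O(\log c)\le n+O(1)$, except with probability $2^{-\eta c}\le2^{-k}\le\delta$. In the exceptional case it is $n+O(c)$, which adds $O(c\,2^{-\eta c})=O(1)$ to the expectation.
\end{proof}

\section{Final Remarks}

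The deterministic query complexity now lies between $n$ and $n+\log\log n+O(1)$. We have no superconstant lower bound on the additive term, in terms of either $n$ or $1/\delta$. Lemma~\ref{lem:long} handles runs longer than a large multiple of $\log n$ without any overhead. It does not reach $d$ close to $\log n$, because each level of the tree uses up a constant number of zeros. Saving queries deterministically in that range seems to be the main obstacle to an $n+O(1)$ bound. We have counted only queries and have made no attempt to optimize the constants or the running time.

\end{document}
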